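# Kronecker Structure in Gradient Gram Matrices: Local Classification and Minimal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

For dot product and radial kernels, a Gaussian process can be conditioned exactly on $N$ gradients at a cost linear in the dimension $D$. The reason is that each block of the Gram matrix is a multiple of a fixed matrix $\Lambda$ plus a term of rank one. We ask which other kernels have this structure, and whether any kernel needs a smaller correction. We consider smooth kernels under which the first and second derivatives at a point have a nonsingular covariance. For $D\ge5$, every such kernel with this structure equals $\max_t\{t\,x^\top\Lambda y+\Phi(x,t)+\Phi(y,t)\}$ near generic points of the diagonal. Conversely, every smooth, nondegenerate maximum of this form has the structure. We give a similar local form for blocks of rank $r\le D/2-1$. The classification yields new nonstationary covariance kernels on $\mathbb R^D$ with exact inference in $\mathcal O(N^2D+N^6)$ operations. Finally, for $D\ge4N(N-1)$, every kernel that we consider, structured or not, needs a correction of rank at least $N(N-1)$ on some design. Radial kernels attain this bound.

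## 1 Introduction

The gradient of a Gaussian process (GP) with smooth covariance $k$ is again a GP, with matrix-valued covariance $H(x,y)=\nabla_x\nabla_y^\top k(x,y)$ (Rasmussen & Williams, 2006, Ch. 9.4). Conditioning on $N$ gradients in $\mathbb R^D$ requires solving a system of size $ND$. De Roos, Gessner and Hennig (2021) observed that

$$H(x,y)=\alpha(x,y)\,\Lambda+R(x,y),\qquad \operatorname{rank}R(x,y)\le 1, \tag{1}$$

for two classes of kernels. These are the functions of $(x-c)^\top\Lambda(y-c)$ and the functions of $(x-y)^\top\Lambda(x-y)$, which we call dot product and radial kernels. The Gram matrix is then a Kronecker product plus a correction of rank at most $N^2$, and Woodbury's lemma gives exact inference in $\mathcal O(N^2D+N^6)$ operations.

In this work we treat (1) as a differential equation for $k$ and solve it. This shows how much freedom in the prior is compatible with the decomposition. We also ask whether a well-chosen kernel could shrink the correction, whose size causes the $N^6$ term.

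**Contributions.** All kernels are smooth. *Nondegenerate* means that the first and second derivatives of the process at a point have a nonsingular covariance.

- For $D\ge5$, a nondegenerate covariance kernel satisfying (1) is, near generic diagonal points, an upper envelope of linear kernels, generated by one function of $D+1$ variables (Theorem 1). Blocks of rank $r\le D/2-1$ correspond locally to envelopes with $r$ parameters, under a condition that holds generically for analytic kernels (Theorem 2).
- For $D\ge4N(N-1)$, the smallest worst-case rank of the correction among all nondegenerate kernels is exactly $N(N-1)$. The lower bound $\binom{N-1}2$ holds for all $N\le D+1$, and also for preconditioners (Theorem 3).
- For $D\ge5$, the only analytic, nondegenerate, translation-invariant covariance kernels satisfying (1) are the radial ones (Corollary 4).
- Without translation invariance there are many more. We construct a family on $\mathbb R^D$ that keeps the cost $\mathcal O(N^2D+N^6)$ (Theorem 5).

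## 2 Theory

We first fix the setting, then solve (1), and then bound the size of the correction. Proofs are in the supplementary material.

### 2.1 Gaussian Processes

Let $\Omega\subset\mathbb R^D$ be open and $f\sim\mathcal{GP}(0,k)$ with $k\in C^\infty(\Omega\times\Omega)$. A *covariance kernel* is a symmetric, positive semidefinite kernel. Fix an arbitrary symmetric positive definite matrix $\Lambda$.

**Definition 1.** The *block rank* of $k$ is the least $r$ such that $H(x,y)=\alpha(x,y)\Lambda+R(x,y)$ for all $x,y$, with $\alpha$ scalar and $\operatorname{rank}R\le r$.

No regularity of $\alpha$ is assumed.

**Definition 2.** The kernel is *nondegenerate at* $x$ if the variables $\partial^if(x)$ and $\partial^i\partial^jf(x)$, $i\le j$, have a nonsingular joint covariance. It is *nondegenerate* if this holds at every point.

Every smooth translation-invariant kernel with a nonzero spectral density is nondegenerate. Adding a covariance kernel preserves the property.

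**Notation.** Subscripts $a,b$ index data points. The Gram matrix $\nabla K\nabla'=[H(x_a,x_b)]_{ab}$ is abbreviated $\Gamma$. Subscripts $x,y,t,z$ denote partial derivatives, and $\nabla\Phi(x,t)$ is the gradient in the first argument.

### 2.2 Characterizing Kernel Structure

The simplest solutions of (1) are the functions $t\,x^\top\Lambda y+\Phi(x)+\Psi(y)$, for which $R=0$. Further solutions arise as envelopes of these.

**Definition 3.** A function $k$ is an *envelope with $r$ parameters* if $k(x,y)=S(x,y,z(x,y))$, where

$$S(x,y,z)=\tau(z)\,x^\top\Lambda y+\Phi(x,z)+\Psi(y,z),\qquad z\in\mathbb R^r, \tag{2}$$

all functions are smooth, and at $z=z(x,y)$ we have $S_z=0$ with $S_{zz}$ invertible.

For an envelope, $\nabla_xk=S_x$ and $\partial_yz=-S_{zz}^{-1}S_{zy}$. Hence

$$H=\tau(z)\,\Lambda-S_{xz}S_{zz}^{-1}S_{zy}, \tag{3}$$

and the block rank is at most $r$. The next two theorems are converses.

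**Block Rank One.** Here a single function generates the kernel.

**Theorem 1.** *Let $D\ge5$ and let $k$ be a nondegenerate covariance kernel of block rank at most one. For every $x_0$ in an open dense subset of $\Omega$ there are a neighborhood $V$ of $x_0$, an open interval $T$ and a smooth function $\Phi$ on $V\times T$ with $\Phi_{tt}<0$ such that*

$$k(x,y)=\max_{t\in T}\big\{t\,x^\top\Lambda y+\Phi(x,t)+\Phi(y,t)\big\},\qquad x,y\in V. \tag{4}$$

*The maximizer is $\alpha(x,y)$. Conversely, every function of this form has block rank at most one.*

The theorem includes kernels for which $R$ vanishes on the diagonal, as it does for radial kernels. To locate the known classes, consider

$$k(x,y)=\kappa\big(x^\top\Lambda y-\phi(x)-\phi(y)\big). \tag{5}$$

Dot product kernels have affine $\phi$, and radial kernels have $\phi(x)=\frac12x^\top\Lambda x$. Where $\kappa''>0$, Eq. (5) is the case $\Phi(x,t)=-t\phi(x)-\frac12\kappa^*(t)$ of (4), with $\kappa^*$ the Legendre transform. In general, $\Phi$ couples $x$ and $t$ nonlinearly.

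**General Block Rank.** Away from singular points, neither symmetry nor positivity is needed.

**Theorem 2.** *Let $r\ge1$ and $D\ge2r+2$. Let $k$ be a smooth function near $(x_0,y_0)$ with $H=\alpha\Lambda+R$ and $\operatorname{rank}R\equiv r$. Then $\alpha$ is smooth. Suppose that $\alpha$ is constant, or that $\nabla_x\alpha$ and $\nabla_y\alpha$ are both nonzero at $(x_0,y_0)$. Then $k$ is an envelope with $r$ parameters near $(x_0,y_0)$.*

*For an analytic covariance kernel of block rank $r$ on a connected $\Omega$, these local hypotheses hold on an open dense subset of $\Omega\times\Omega$.*

### 2.3 Size of the Correction

Block rank $r$ gives $\operatorname{rank}(\Gamma-A\otimes\Lambda)\le rN^2$, where $A_{ab}=\alpha(x_a,x_b)$. This count could be wasteful, since different blocks may share directions. For example, let $g$ be a covariance kernel in the first coordinate and take $k=g(x^1,y^1)\,x^\top y$ with $\Lambda=I$. Every block of the correction has the form $e_1u^\top+ve_1^\top$, so the total rank is at most $2N$.

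The sample paths in this example are linear in $D-1$ coordinates. Such savings always require a degenerate prior.

**Theorem 3.** *Let $k$ be a covariance kernel, of any block rank, that is nondegenerate at some point. Let $N\ge2$.*

*(a) If $D\ge4N(N-1)$, there are $N$ distinct points at which*

$$\operatorname{rank}(\Gamma-A\otimes\Lambda)\ge N(N-1)\quad\text{for every }A\in\mathbb R^{N\times N}.$$

*If $k$ is analytic and $\Omega$ is connected, this holds for almost every design.*

*(b) If $N\le D+1$, then for every $C\ge1$ there are $N$ distinct points at which every symmetric $\tilde\Gamma$ with $C^{-1}\Gamma\preceq\tilde\Gamma\preceq C\,\Gamma$ satisfies*

$$\operatorname{rank}(\tilde\Gamma-A\otimes\Lambda)\ge\binom{N-1}2\quad\text{for every }A\in\mathbb R^{N\times N}.$$

For a radial kernel, the diagonal blocks of the correction vanish and the other $N(N-1)$ blocks have rank at most one. Part (a) is therefore sharp, and the RBF kernel is optimal.

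Some restriction on $D$ is necessary in (a). For $N=D+1$, the matrix $\Gamma$ has size $N(N-1)$, and subtracting a suitable multiple of $I\otimes\Lambda$ makes it singular.

## 3 Related Work

The closest works give sufficient conditions for structure. De Roos et al. (2021) derived (1) for dot product and radial kernels. Ament and Gomes (2022) propagated structured blocks through sums, products, rescalings and compositions to obtain fast matrix-vector products. That (5) satisfies (1) follows from this kind of chain rule, and we do not claim it as new. Seung and Katzfuss (2026a,b) use the geometry of radial kernels to reduce gradients to a few directional derivatives within small conditioning sets. Eriksson et al. (2018), Padidar et al. (2021) and Huang (2025) approximate the kernel or the posterior instead. We know of no earlier converse to (1), and of no lower bound on the correction that ranges over kernels.

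Our proofs adapt ideas from geometry. A repeated principal curvature of a hypersurface is constant along its own principal directions, which makes the hypersurface an envelope of spheres (Cecil & Ryan, 2015). Lemma 2 is the analogue for mixed Hessians. Foliations defined by complex Hessians of low rank go back to Bedford and Kalka (1977). Complex counterparts of (1) appear as biconformal changes of Kähler metrics (Ganchev & Mihova, 2008; Derdzinski, 2012). Critical values over auxiliary variables are the generating functions of Hörmander (1971).

On the kernel side, coalescing points are familiar from flat limits (Driscoll & Fornberg, 2002). The positivity condition used in Appendix E is the Carathéodory condition of Pick interpolation (Agler & McCarthy, 2002).

## 4 Applications

### 4.1 Stationary Kernels

Under translation invariance, the known class is complete.

**Corollary 4.** *Let $D\ge5$. An analytic, nondegenerate, translation-invariant covariance kernel on $\mathbb R^D$ with block rank at most one is a function of $(x-y)^\top\Lambda(x-y)$.*

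### 4.2 Nonstationary Kernels

An envelope need not be positive semidefinite, so positivity might have reduced (4) to (5). It does not. Put $\rho(x,y)=1+\frac12(x-y)^\top\Lambda(x-y)$, so that $1/\rho$ is a rational quadratic kernel.

**Theorem 5.** *Let $\psi_2,\dots,\psi_J$ be finite nonnegative combinations of the functions $1/\rho(\cdot,c)$, $c\in\mathbb R^D$, with $\sum_jj2^j\sup\psi_j\le1$. Define*

$$k(x,y)=\max_{0\le z\le2}\Big\{2z-\rho(x,y)z^2+\sum_{j=2}^J\big(\psi_j(x)+\psi_j(y)\big)z^j\Big\}. \tag{6}$$

*(a) The function $k$ is a bounded, analytic, nondegenerate covariance kernel on $\mathbb R^D$, and $k-1/\rho$ is a covariance kernel. Moreover, $k$ is an envelope with one parameter, with $\tau(z)=z^2$ and*

$$\Phi(x,z)=\Psi(x,z)=z-\tfrac12z^2(1+x^\top\Lambda x)+\sum_j\psi_j(x)z^j.$$

*(b) If $D\ge3$ and $\psi_j\ne0$ for some $j\ge3$, then $k$ is not of the form (5) with smooth $\kappa,\phi$ on any open set.*

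*(c) Fix $x_0$, $z_0\in(0,1]$ and $0\le n\le J-2$. As the $\psi_j$ vary, the Taylor polynomials of $\Phi$ of order $n$ at $(x_0,z_0)$ fill a set with nonempty interior.*

In the sense of (c), positivity imposes no differential equation on $\Phi$. If only $\psi_3$ is nonzero, the kernel has the closed form

$$k=\frac{4(\rho+2s)}{3(\rho+s)^2},\qquad s=\sqrt{\rho^2-6\psi_3(x)-6\psi_3(y)}.$$

**Implementation.** Let $\Lambda$ be diagonal and rescale so that $\Lambda=I$. Regard $J$ and the number of centers $c$ as constants. At distinct points, $\Gamma$ is invertible because it dominates the Gram matrix of $1/\rho$. By (3), the correction is built from the vectors

$$S_{xz}(x_a,x_b)=2z_{ab}(x_b-x_a)+\sum_jj\,z_{ab}^{j-1}\nabla\psi_j(x_a),$$

where $z_{ab}$ is the maximizer in (6). These vectors lie in the span $\mathcal W$ of all $x_a$ and $\nabla\psi_j(x_a)$, which has dimension at most $JN$.

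Thus $\Gamma$ preserves $\mathbb R^N\otimes\mathcal W$ and acts as $A\otimes I$ on its complement. Computing a basis of $\mathcal W$ and the projections costs $\mathcal O(N^2D)$. The two solves cost $\mathcal O(N^6)$ and $\mathcal O(N^2D+N^3)$. Exact inference therefore takes $\mathcal O(N^2D+N^6)$ operations, plus $N^2$ scalar root computations that are explicit for $J\le3$.

### 4.3 Warped Inputs

One might weaken Definition 1 to $H=\alpha(x,y)\,W(x)^\top W(y)+R$, with invertible matrices $W(x)$ and $\operatorname{rank}R\le r<D$. Near a nondegenerate point $x_0$, this reduces to the case already treated.

Put $F(x)=H(x,x_0)$. The map $x\mapsto\nabla_yk(x,x_0)$ has the invertible Jacobian $F(x)^\top$, so it defines local coordinates. In these coordinates the mixed Hessian is $F(x)^{-1}HF(y)^{-\top}$. By assumption, $F(x)^{-1}W(x)^\top$ is within rank $r$ of a multiple of $W(x_0)^{-1}$. The kernel therefore has block rank at most $3r$ in the new coordinates, with $\Lambda=W(x_0)^{-1}W(x_0)^{-\top}$.

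## 5 Discussion and Future Work

The decomposition of de Roos et al. does not rely on a symmetry of the kernel. Locally it expresses that the kernel is an envelope of linear kernels, which leaves a function of $D+1$ variables to choose. For nondegenerate kernels in high dimension, none of this freedom makes the correction smaller than it is for radial kernels.

The results have limits. The classification is local and assumes smoothness. Theorem 5 gives a sufficient condition for positivity, and we have not characterized all $\Phi$ that generate covariance kernels. Theorem 3 bounds the size of the Woodbury system, not the cost of every algorithm. Indeed, de Roos et al. solve a system of this size in closed form for quadratic objectives. We have also not tested the new kernels on data.

# Supplementary Material

The substitution $x\mapsto\Lambda^{1/2}x$ reduces every statement to $\Lambda=I$, which we assume from now on. Besides the Morse lemma with parameters, we use three classical results.

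- **Joris (1982).** If $g$ is a real function and $g^2$ and $g^3$ are smooth, then $g$ is smooth.
- **Whitney (1943), with parameters.** If $g(x,s)$ is smooth and even in $s$, then locally $g(x,s)=\tilde g(x,s^2)$ with $\tilde g$ smooth.
- **Darboux.** A closed two-form of constant rank $2m$ is locally $\sum_{i=1}^mdz_i\wedge d\zeta_i$, with independent differentials. For a smooth family of such forms, the functions $z_i,\zeta_i$ can be chosen smooth in the parameter.

## A The Scalar Part

**Lemma 1.** *Let $H$ be a smooth $D\times D$ matrix function on an open set, with $H=\alpha I+R$ and $\operatorname{rank}R\le r<D/2$. Then $\alpha$ is unique and continuous. The points near which $R$ has constant rank, called regular points, form an open dense set. On this set $\alpha$ is smooth.*

*Proof.* A matrix has at most one eigenspace of dimension greater than $D/2$, which gives uniqueness. As an eigenvalue, $\alpha$ is locally bounded. The condition $\operatorname{rank}R\le r$ is closed, so uniqueness gives continuity. The rank of $R$ is then lower semicontinuous, and hence locally constant on an open dense set.

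At a point where the rank is $s$, choose $Q\in\mathbb R^{D\times s}$ of full rank whose range meets $\ker R$ and $\operatorname{range}R$ only in zero. Choose $v$ such that $[Q,RQ,v]$ has independent columns. A dual basis provides $P$ and $u$ with

$$P^\top RQ=I,\quad P^\top Q=0,\quad P^\top v=0,\quad u^\top Q=0,\quad u^\top v=1.$$

Keep $P,Q,u,v$ fixed. Wherever $\operatorname{rank}R\le s$, the matrix $[P,u]^\top R\,[Q,v]$ is singular. If $P^\top HQ$ is also invertible, the Schur complement vanishes, so

$$\alpha=u^\top Hv-u^\top HQ\,(P^\top HQ)^{-1}P^\top Hv. \tag{7}$$

This proves smoothness at regular points. ∎

Now let $H=\nabla_x\nabla_y^\top k$. Near a regular point we can write $R=UV^\top$ with smooth factors of full column rank.

**Lemma 2.** *At a regular point of rank $r$ with $D\ge2r+2$, we have $\nabla_x\alpha\in\operatorname{range}R$ and $\nabla_y\alpha\in\operatorname{range}R^\top$.*

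*Proof.* Take $\xi,\xi'\in\ker R^\top$ and $\eta\in\ker R$. The product rule gives $\xi^\top(\partial R)\eta=0$ for every first derivative $\partial R$, and likewise for $\xi'$. For derivatives in $x$, the symmetry of third derivatives of $k$ gives $\xi'^\top(\partial_\xi H)\eta=\xi^\top(\partial_{\xi'}H)\eta$. Therefore

$$(\partial_\xi\alpha)\,\xi'^\top\eta=(\partial_{\xi'}\alpha)\,\xi^\top\eta.$$

The vectors $\xi'\in\ker R^\top$ with $\partial_{\xi'}\alpha=0$ form a space of dimension at least $D-r-1>r$. One of them is therefore not orthogonal to $\ker R$. This forces $\partial_\xi\alpha=0$ for every $\xi\in\ker R^\top$. The argument for $y$ is the same. ∎

Write $B=\nabla_x\nabla_y^\top\alpha$.

**Lemma 3.** *Let $k$ be a covariance kernel of block rank at most $r<D/4$ that is nondegenerate at $x_0$. There is $c>0$ such that $\xi^\top B\xi\ge c|\xi|^2$ for all $\xi$, at all regular points near $(x_0,x_0)$.*

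*Proof.* For a unit vector $\xi$, differentiate $H$ in direction $\xi$, once in $x$ and once in $y$, and call the result $C_\xi$. At a regular point, $C_\xi$ equals $(\xi^\top B\xi)I$ plus four terms of rank at most $r$. Hence $\xi^\top B\xi$ is a real eigenvalue of $C_\xi$.

At $(x_0,x_0)$, the matrix $C_\xi$ is the covariance of $\nabla^2f(x_0)\xi$, which is positive definite. By compactness, $\eta^\top C_\xi\eta\ge c$ nearby, for all unit vectors $\xi,\eta$. Every real eigenvalue of $C_\xi$ is then at least $c$. ∎

## B Block Rank One

### B.1 Proof of Theorem 1

The converse follows from (3) and the implicit function theorem. We prove the direct statement, shrinking neighborhoods as needed.

**Regularity.** Put $s=\operatorname{tr}R$ and $H^\circ=H-(\operatorname{tr}H/D)I$. Since $\operatorname{rank}R\le1$,

$$\operatorname{tr}\big[(H^\circ)^2\big]=\tfrac{D-1}{D}\,s^2,\qquad \operatorname{tr}\big[(H^\circ)^3\big]=\tfrac{(D-1)(D-2)}{D^2}\,s^3.$$

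By Joris's theorem, $s$ is smooth, and so is $\alpha=(\operatorname{tr}H-s)/D$. Uniqueness gives $\alpha(x,y)=\alpha(y,x)$.

By Lemma 3 and continuity, $B$ is positive definite on the diagonal and invertible near it. Near the diagonal, $\nabla_y\alpha$ therefore cannot vanish on an open set. By Lemma 2, neither can $R$. So $R$ has rank one and $\nabla_y\alpha\ne0$ on a dense open set there.

We consider points $x_0$ of one of two kinds, which together form an open dense set:

1. $\nabla_y\alpha(x_0,x_0)\ne0$.
2. $\nabla_y\alpha(x,x)=0$ for all $x$ near $x_0$.

Put $t_0=\alpha(x_0,x_0)$.

**Factorization.** Suppose that $g$ is smooth and that $\nabla_yg$ and $\nabla_y\alpha$ are everywhere linearly dependent. We claim that $g=\tilde g(x,\alpha)$ near $(x_0,x_0)$, with $\tilde g$ smooth.

In the first case, use $\alpha$ as one of the $y$-coordinates.

In the second case, $\alpha(x,x)=t_0$ near $x_0$. Differentiating $\nabla_y\alpha(x,x)=0$ gives $\nabla_y^2\alpha=-B\prec0$ on the diagonal. The Morse lemma provides coordinates $(x,w)$ with $\alpha=t_0-|w|^2$. For fixed $x$, the function $g$ is constant on the spheres $|w|=\text{const}$. Whitney's theorem applied to $g(x,se_1)$ proves the claim.

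In both cases, the image of any neighborhood of $(x_0,x_0)$ under $(x,y)\mapsto(x,\alpha)$ contains a product $V\times T_0$. Here $V$ is a ball about $x_0$, and $T_0$ is an interval containing all values of $\alpha$ sufficiently near $(x_0,x_0)$. In the second case, $t_0$ is the right endpoint of $T_0$.

**Construction of $\Phi$.** Let $p=\nabla_xk-\alpha y$. Its Jacobian in $y$ is $R-y\nabla_y\alpha^\top$. By Lemma 2 and density, each row of this matrix and $\nabla_y\alpha$ are linearly dependent. Hence $p=P(x,\alpha)$ with $P$ smooth. Differentiating $\nabla_xk=\alpha y+P(x,\alpha)$ gives

$$R=u\,\nabla_y\alpha^\top,\qquad \nabla_x^2k=P_x+u\,\nabla_x\alpha^\top,\qquad u=y+P_t.$$

Where $R\ne0$, Lemma 2 makes $\nabla_x\alpha$ a multiple of $u$, so $P_x$ is symmetric. By density it is symmetric on $V\times T_0$. Thus $P=\nabla\Phi$ on $V\times T_0$, where

$$\Phi(x,t)=\int_0^1P\big(x_0+s(x-x_0),t\big)^\top(x-x_0)\,ds.$$

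Let $S=t\,x^\top y+\Phi(x,t)+\Phi(y,t)$. At $t=\alpha$ we have $\nabla_xk=S_x$, and by symmetry $\nabla_yk=S_y$. Therefore $E=k-S(x,y,\alpha)$ satisfies $dE=-S_t\,d\alpha$.

Factorization gives $E=e(x,\alpha)$. Comparing $y$-derivatives yields $e_t=-S_t$ on a dense set, hence everywhere. Comparing $x$-derivatives then yields $e_x=0$ on $V\times T_0$. After adding $\frac12e(x_0,t)$ to $\Phi$, we obtain

$$k=S(x,y,\alpha),\qquad S_t(x,y,\alpha)=0.$$

**Concavity.** Differentiating the second identity in $x$ gives

$$y+\nabla\Phi_t(x,\alpha)+S_{tt}\nabla_x\alpha=0. \tag{8}$$

A further derivative in $y$ shows that $I+S_{tt}B$ has rank at most two. Since $B(x_0,x_0)\succ0$, this forces $2\Phi_{tt}(x_0,t_0)=S_{tt}<0$. So $S$ is strictly concave in $t$ nearby, and its critical point $\alpha$ is the maximizer. ∎

### B.2 Proof of Corollary 4

Write $k(x,y)=\kappa(x-y)$. Both $\kappa$ and $\alpha$ are even functions of $x-y$, so $x_0=0$ is a point of the second kind and $\nabla_x\alpha=-\nabla_y\alpha$.

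For $t$ slightly below $t_0$, the level set $\{y:\alpha(0,y)=t\}$ near zero is a compact connected hypersurface. By (8), the vector $y+\nabla\Phi_t(0,t)$ is normal to it. It is therefore a sphere with center $-\nabla\Phi_t(0,t)$. Evenness forces this center to be zero.

Hence $\nabla\Phi(0,t)=\nabla\Phi(0,t_0)=\nabla\kappa(0)=0$ for these $t$, and $\nabla\kappa(-y)=\alpha(0,y)\,y$. So $\kappa$ is rotation invariant near zero, and everywhere by analyticity. ∎

## C General Block Rank

We prove Theorem 2. Smoothness of $\alpha$ follows from Lemma 1. Put

$$p=\nabla_xk-\alpha y,\qquad q=\nabla_yk-\alpha x,\qquad \theta=\sum_{ij}R^{ij}\,dx^i\wedge dy^j.$$

The two-form $\theta$ has rank $2r$. On any submanifold on which $\alpha$ is constant,

$$\theta=-d(p^\top dx)=d(q^\top dy). \tag{9}$$

We first construct a submersion $w(x,y)\in\mathbb R^r$ with three properties:

1. $\alpha=\tau(w)$ for a smooth $\tau$.
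2. $\theta$ vanishes on the fibers of $w$.
3. $\partial_xw$ and $\partial_yw$ both have rank $r$.

**A Tangent Space.** At the base point write $R=UV^\top$. For a symmetric invertible $r\times r$ matrix $M$, let

$$\ell=\{(\xi,\eta):V^\top\eta=MU^\top\xi\}.$$

This subspace has codimension $r$, and $\theta$ vanishes on it because $M$ is symmetric.

If $\alpha$ is not constant, Lemma 2 gives $\nabla_x\alpha=U\mu$ and $\nabla_y\alpha=V\nu$ with $\mu,\nu\ne0$. We then choose $M$ with $M\nu=-\mu$, for which a multiple of a reflection or of the identity suffices. This ensures $\ell\subset\ker d\alpha$.

**The Submersion.** Suppose first that $\alpha$ is constant. Then $\theta$ is closed, and Darboux's theorem gives $\theta=\sum_{i=1}^rdz_i\wedge d\zeta_i$. The space $\ell$ is maximal isotropic. After a linear symplectic change of $(z,\zeta)$, it equals $\ker dz$ at the base point. Take $w=z$.

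Otherwise, restrict $\theta$ to the hypersurfaces $\{\alpha=t\}$. There it is closed by (9). It has rank $2r-2$, because the tangent hyperplanes contain $\ker\theta$ by Lemma 2. Darboux's theorem with parameter $t$ gives $\theta=\sum_{i=2}^rdz_i\wedge d\zeta_i$ on each hypersurface. Again $\ell$ is maximal isotropic, so we may arrange $\ell=\ker d\alpha\cap\ker dz$ at the base point. Take $w=(\alpha,z_2,\dots,z_r)$.

Properties 1 and 2 hold by construction. Property 3 holds because $\ker dw=\ell$ meets each factor $\mathbb R^D$ in dimension $D-r$.

**Integration.** By property 3 there are local coordinates $(x,w,y')$ with $y'\in\mathbb R^{D-r}$. On a fiber of $w$, the form $p^\top dx$ is closed by (9) and has no $dy'$ component. Thus $p$ does not depend on $y'$ and is a gradient in $x$. Integrating as in Appendix B gives $p=\nabla\Phi(x,w)$ with $\Phi$ smooth. In the same way, $q=\nabla\Psi(y,w)$.

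With $S$ as in (2), the differential of $k-S(x,y,w)$ is $-S_z^\top dw$. This difference is therefore locally a function of $w$, which we absorb into $\Phi$. Then $k=S(x,y,w)$ and $S_z=0$.

Differentiating $\nabla_xk=S_x$ in $y$ gives $R=S_{xz}\,\partial_yw$, so $S_{xz}$ has rank $r$. Differentiating $S_z=0$ in $x$ gives $S_{zx}=-S_{zz}\,\partial_xw$. Hence $S_{zz}$ is invertible, and $k$ is an envelope.

**Analytic Kernels.** Apply (7) at a point of maximal rank $r$. It expresses $\alpha$ as a quotient of analytic functions on an open dense set, on which the rank is $r$. So $\nabla_x\alpha$ either vanishes identically there or is nonzero on an open dense set. By symmetry, the same alternative holds for $\nabla_y\alpha$. ∎

## D Size of the Correction

### D.1 Proof of Theorem 3(a)

Put $m=N(N-1)-1$, so that $D\ge4m+4$. Suppose that every design admits an $A$ with $\operatorname{rank}(\Gamma-A\otimes I)\le m$. Then $k$ has block rank at most $m$, and Lemma 1 forces $A_{ab}=\alpha(x_a,x_b)$. Hence $\mathbf R=[R(x_a,x_b)]_{ab}$ has rank at most $m$ for every design.

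For $a\ne b$ define

$$P_{ab}=\{\xi\in\mathbb R^D:\ \xi^\top R(x_a,x_c)=0\text{ for all }c\ne b\}.$$

This space has codimension at most $m$ and does not depend on $x_b$.

Apply Lemma 1 to $H(x,y)$ and to $H(x,x)$, and apply Lemma 3 at the nondegenerate point. We obtain a nonempty open set $\mathcal U$ of designs on which all blocks of $\mathbf R$ are smooth and $B(x_a,x_b)$ is invertible for $a\ne b$. After shrinking $\mathcal U$, all $P_{ab}$ have constant dimension and so vary smoothly.

**Claim.** *For $a\ne b$, the bilinear form $R(x_a,x_b)$ on $P_{ab}\times P_{ba}$ does not vanish identically on any nonempty open subset of $\mathcal U$.*

Suppose that it does. Fix the other points and write $x=x_a$, $y=x_b$. On a product of balls we have smooth distributions $P(x)$ and $Q(y)$, of codimension at most $m$, with

$$\xi^\top H(x,y)\eta=\alpha(x,y)\,\xi^\top\eta\qquad\text{for }\xi\in P(x),\ \eta\in Q(y).$$

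Fix $y$ and $\eta\in Q(y)$, and put $g(x)=\eta^\top\nabla_yk(x,y)$ and $h(x)=\eta^\top x$. Every vector field $\xi$ in $P$ satisfies $\xi g=\alpha\,\xi h$. For two such fields it follows that

$$[\xi,\xi']g-\alpha\,[\xi,\xi']h=(\xi\alpha)\,\eta^\top\xi'-(\xi'\alpha)\,\eta^\top\xi. \tag{10}$$

Now fix $x$ and $\xi$. Modulo $P(x)$, the bracket $[\xi,\xi'](x)$ depends only on $\xi'(x)$, and does so linearly. Impose the conditions

$$\xi'(x)\in P(x),\qquad[\xi,\xi'](x)\in P(x),\qquad(\xi'\alpha)(x,y)=0.$$

They leave a space of values $\xi'(x)$ of dimension at least $D-2m-1>m$. We can therefore choose $\xi'$ and $\eta\in Q(y)$ with $\eta^\top\xi'(x)\ne0$. The left side of (10) vanishes at $x$, so $\xi\alpha=0$.

Thus $\xi^\top\nabla_x\alpha(x,y)=0$ for every $\xi\in P(x)$ and every $y$ in a ball. Differentiating in $y$ gives $\xi^\top B=0$. This contradicts the invertibility of $B$ and proves the claim.

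**Counting the Rank.** By the claim, each restricted form is nonzero on an open dense subset of $\mathcal U$. Choose a design in all these subsets. For each $a<b$, choose $\xi_{ab}\in P_{ab}$ and $\xi_{ba}\in P_{ba}$ with $\xi_{ab}^\top R(x_a,x_b)\xi_{ba}\ne0$. Since $R(y,x)=R(x,y)^\top$, the number

$$(e_a\otimes\xi_{ab})^\top\mathbf R\,(e_c\otimes\xi_{cd})=\xi_{ab}^\top R(x_a,x_c)\,\xi_{cd}$$

is nonzero exactly when $(c,d)=(b,a)$. These numbers form an invertible matrix of size $N(N-1)>m$, a contradiction.

**Almost Every Design.** Let $\mathcal V$ be the set of complex matrices $A\otimes I+L$ with $\operatorname{rank}L\le m$. It is constructible, being a polynomial image of an algebraic set. It is also closed, because each $A_{ab}$ is an eigenvalue of the corresponding block and so stays bounded along convergent sequences. Hence $\mathcal V$ is algebraic.

For a real member of $\mathcal V$, the matrix $A$ is real by uniqueness. We have therefore found a design with $\Gamma\notin\mathcal V$. If $k$ is analytic and $\Omega$ is connected, the designs with $\Gamma\in\mathcal V$ lie in the zero set of a nonzero analytic function, which has measure zero. ∎

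### D.2 Proof of Theorem 3(b)

Let $n=N-1\le D$ and let $x_0$ be the nondegenerate point. Use the design $x_0,x_0+\varepsilon e_1,\dots,x_0+\varepsilon e_n$. Suppose that for every small $\varepsilon$ some admissible $\tilde\Gamma$ and some $A$ violate the bound.

Replace the last $n$ gradients by their difference quotients with the first. This is a congruence acting only on the data index, so it preserves Kronecker products with $I$, ranks and the semidefinite order.

As $\varepsilon\to0$, the transformed $\Gamma$ converges to the covariance of $(\nabla f,\nabla^2f\,e_1,\dots,\nabla^2f\,e_n)$ at $x_0$. By nondegeneracy, the only linear relations among these variables are the symmetries of the Hessian. The null space of the limit is thus

$$\mathcal Z=\Big\{\sum_{i,j=1}^nW_{ij}\,e_i\otimes e_j:\ W=-W^\top\Big\},\qquad\dim\mathcal Z=\binom n2.$$

For a subspace $\mathcal C\subset\mathbb R^N$ of dimension $c$, the elements of $\mathcal Z$ in $\mathcal C\otimes\mathbb R^D$ are skew matrices with columns in $\mathcal C$. Hence

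$$\dim\big(\mathcal Z\cap(\mathcal C\otimes\mathbb R^D)\big)\le\binom c2. \tag{11}$$

Along a subsequence, the transformed $\tilde\Gamma$ converges to a symmetric matrix $G$ with the same null space $\mathcal Z$.

The transformed Kronecker factors $A_\varepsilon$ may diverge, so we normalize them. Put $P_\varepsilon=(I+A_\varepsilon A_\varepsilon^\top)^{-1/2}$ and $Q_\varepsilon=P_\varepsilon A_\varepsilon$. The matrix $[P_\varepsilon,Q_\varepsilon]$ has orthonormal rows. Along a further subsequence it converges to some $[P,Q]$ of rank $N$. By lower semicontinuity,

$$M=(P\otimes I)G-Q\otimes I$$

has rank less than $\binom n2$.

Let $c=\dim\ker Q$, and let the rows of $L\in\mathbb R^{c\times N}$ span the left null space of $Q$. Then $LP$ has rank $c$. Inequality (11) gives two bounds:

- The matrix $(L\otimes I)M=(LP\otimes I)G$ has rank at least $cD-\binom c2$.
- The space $M\mathcal Z=(Q\otimes I)\mathcal Z$ has dimension at least $\binom n2-\binom c2$. It lies in $\operatorname{range}M\cap\ker(L\otimes I)$.

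Adding the two gives

$$\operatorname{rank}M\ge\binom n2+c(D-c+1)\ge\binom n2,$$

because $c\le N\le D+1$. This is a contradiction. ∎

## E Positive Definiteness

We prove Theorem 5. Write $\sigma_j=\psi_j(x)+\psi_j(y)$. Covariance kernels are closed under sums, pointwise products and pointwise limits.

**Ingredients.** The kernel $1/\rho=\int_0^\infty e^{-s}e^{-s|x-y|^2/2}\,ds$ is a covariance kernel with positive spectral density. For $\psi=1/\rho(\cdot,c)$, expanding the squares gives

$$\frac{\psi(x)+\psi(y)}{\rho(x,y)}=\psi(x)\psi(y)\left(1+\frac{1+(x-c)^\top(y-c)}{\rho(x,y)}\right).$$

Hence every $\sigma_j/\rho$ is a covariance kernel.

**The Maximizer.** Replace $\sigma_j$ by $\varepsilon\sigma_j$ in (6), with $0\le\varepsilon\le1$. Call the objective $S$ and its maximum $k_\varepsilon$. Then $S_z=2\rho\,(F(z)-z)$, where

$$F(z)=\frac1\rho+\frac\varepsilon2\sum_jj\,\frac{\sigma_j}\rho\,z^{j-1}.$$

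On $[0,2]$, the function $F$ is convex and nondecreasing, with $F(0)>0$ and $F(2)\le3/(2\rho)<2$. It therefore has a unique fixed point $z_\varepsilon$ there, with $0<z_\varepsilon\le3/(2\rho)$ and $F'(z_\varepsilon)<1$.

This fixed point is the maximizer, and $S_{zz}<0$ there. By the implicit function theorem, $k_\varepsilon$ is analytic and is an envelope with the stated generating function. It is bounded because $0\le k_\varepsilon\le4+\sum_j2^j\sigma_j$.

**Part (a).** The iterates $0,F(0),F(F(0)),\dots$ are covariance kernels in $(x,y)$ and increase pointwise to $z_\varepsilon$. So $z_\varepsilon$ is a covariance kernel, and so is

$$h=\frac\varepsilon2\sum_jj\,\frac{\sigma_j}\rho\,z_\varepsilon^{j-2}.$$

The fixed point equation reads $z_\varepsilon=1/\rho+hz_\varepsilon$. It implies $0\le h<1$ and $z_\varepsilon=\rho^{-1}\sum_{i\ge0}h^i$. Therefore

$$\sigma_jz_\varepsilon^j=\frac{\sigma_j}\rho\,z_\varepsilon^{j-1}\sum_{i\ge0}h^i$$

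is a covariance kernel. Since $k_0=1/\rho$ and $\partial_\varepsilon k_\varepsilon=\sum_j\sigma_jz_\varepsilon^j$, the difference

$$k-\frac1\rho=\int_0^1\sum_j\sigma_jz_\varepsilon^j\,d\varepsilon$$

is a covariance kernel. Nondegeneracy is inherited from $1/\rho$.

**Part (b).** Suppose that (5) holds on a product of open sets. Uniqueness of the scalar part gives $\kappa'=z^2$, where $z=z_1$. Comparing the two expressions for $\nabla_xk$ gives

$$\sum_{j=2}^Jz^{j-2}\nabla\psi_j(x)=x-\nabla\phi(x).$$

For fixed $x$, the function $z(x,\cdot)$ is positive, analytic and tends to zero at infinity. It thus takes infinitely many values on every open set. The polynomial identity forces $\nabla\psi_j(x)=0$ for all $j\ge3$ and all $x$ in an open set. These $\psi_j$ are analytic and vanish at infinity, so they are zero.

**Part (c).** The Taylor polynomials of order $n$ at $x_0$ of the functions $1/\rho(\cdot,c)$ span all polynomials of degree at most $n$. Otherwise a nonzero differential operator with constant coefficients would annihilate $1/\rho$, which its positive spectral density excludes. Since $z_0\ne0$, the powers $z^2,\dots,z^{n+2}$ likewise span all Taylor polynomials of order $n$ at $z_0$.

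The admissible tuples $(\psi_j)$ form a convex set that contains zero and a positive multiple of each generator. The resulting Taylor polynomials of $\Phi$ therefore form a convex set with full affine span. Such a set has nonempty interior. ∎
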